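# Tight Lower Bounds for the Risk-Adjusted Two-Stage Stochastic Facility Location Problem with Penalties on Tree Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract** Shao and Xu gave an LP-rounding 6-approximation algorithm, valid at every risk level, for the *risk-adjusted two-stage stochastic facility location problem with penalties* (RSFLPP). We study how far this ratio can be improved on lines, ultrametrics and trees. For each of these classes we prove that, unless P = NP, the best ratio valid at every risk level equals the integrality gap of their LP, and one deterministic algorithm attains it. For ultrametrics, and for lines with uniform first-stage opening costs, this threshold is exactly
$$\rho=1+\frac{1}{2(\sqrt e-1)}=1.7707\ldots$$
It lies in $[\rho,2]$ for lines with arbitrary costs and in $(\rho,2]$ for trees.

**Keywords** Facility location · Hardness of approximation · Integrality gap · Risk-adjusted

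**Mathematics Subject Classification (2010)** 90C27 · 68W25 · 68Q17

## 1 Introduction

The *facility location problem* (FLP) asks for a set of facilities in a metric space that minimizes the opening cost plus the distances from the clients to that set. Guha and Khuller [8] proved a lower bound of $1.463\ldots$ on its approximation ratio, which has recently been matched (see [10]). On trees the problem is easy: its LP is integral, and Kolen [13] solves it in polynomial time. The same holds for the *facility location problem with penalties* of Charikar et al. [6].

In the *two-stage stochastic facility location problem* of Ravi and Sinha [15], facilities can be bought before or after a random scenario reveals the clients. Byrka and Srinivasan [4] round its LP with a loss of 2.4957 in each scenario. This bound is in expectation over the rounding, so it does not control the worst scenarios. Dhamdhere et al. [7] give a 5-approximation for the *demand-robust* version, which charges for the worst scenario.

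So et al. [18] interpolate between these objectives by a risk level $\alpha\in[0,1)$ and obtain the ratio 8. Shao and Xu [16] add penalties, which gives the RSFLPP. They obtain the ratio 6 for all $\alpha$ and ask whether it can be improved.

The usual sources of lower bounds for these models, the reductions for the FLP [8] and for $k$-supplier [12], encode set cover in the metric and say nothing about trees. The closest result we know is due to Bhattacharya et al. [3], who prove that robust $k$-median is hard to approximate even on a line. Their problem has a hard limit on the number of facilities, which the RSFLPP does not have.

In this paper we isolate the difficulty caused by risk aversion by working on tree metrics. We obtain the following results.

- On lines, on ultrametrics and on trees, the integrality gap of the LP in [16] is attained by a deterministic algorithm. Beating it by any $\varepsilon>0$ is NP-hard for every fixed $\alpha$ close enough to 1 (Theorem 4.1).
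- The gap equals $\rho=1.7707\ldots$ on ultrametrics, and on lines with uniform first-stage costs. It lies in $[\rho,2]$ on lines with arbitrary costs and in $(\rho,2]$ on trees (Theorem 4.2).

Second-stage costs and penalties are unrestricted throughout. We do not determine the threshold for general metrics.

Several ideas come from earlier work. Our algorithm refines filtering with a random threshold [17], and opening centers of mass at least one half alternately is familiar from $k$-median rounding [5]. Harris et al. [11] study the related task of replacing a lottery over facility sets by one set. Our reduction starts from a theorem of Guruswami and Lee [9] and uses it much as Bansal and Khot [1] use almost partite hypergraphs in scheduling. Kumar et al. [14] turn LP gaps into hardness for strict CSPs, assuming the Unique Games Conjecture.

Section 2 states the model and the tools we cite. Section 3 presents the algorithm and the hard instances, and Sect. 4 analyzes both. Section 5 lists open questions.

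## 2 Formulation

We are given facilities $F$, clients $D$, a metric $c$ in which points may coincide, and $N$ equally likely scenarios $D_1,\dots,D_N\subseteq D$. Facility $i$ costs $f_i^0$ in the first stage and $f_i^s$ in scenario $s$. Client $j\in D_s$ has penalty $p_j^s$. All data are nonnegative rationals.

Write $x^+=\max\{x,0\}$, $f(S)=\sum_{i\in S}f_i$ and $c(j,S)=\min_{i\in S}c_{ij}$, with $c(j,\emptyset)=\infty$. The RSFLPP is to choose $S\subseteq F$ minimizing $f^0(S)+\varphi_\alpha(q(S,\cdot))$, where
$$q(S,s)=\min_{S'\subseteq F}\Big\{f^s(S')+\sum_{j\in D_s}\min\{p_j^s,c(j,S\cup S')\}\Big\},$$
$$\varphi_\alpha(q)=\min_{\beta\ge0}\Big\{\beta+\frac1{N(1-\alpha)}\sum_{s=1}^N(q_s-\beta)^+\Big\}.$$
The function $\varphi_\alpha$ is monotone and positively homogeneous, and $\varphi_\alpha(q)\le\max_sq_s$. Since $\beta+(b-\beta)^+\ge b$, we also have
$$\varphi_\alpha(q)\ge b\quad\text{if $q_s\ge b$ for at least $(1-\alpha)N$ scenarios.}\tag{2.1}$$

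A *ball* is a set $B(j,r)=\{i\in F:c_{ij}\le r\}$. Given fractional openings $y$, a client with penalty $R$ is served most cheaply by using the nearest facilities first. This costs
$$C_y(j,R)=\int_0^R\big(1-y(B(j,r))\big)^+dr.$$
After the assignment variables are eliminated, the LP relaxation of [16] therefore reads
$$\min_{y^0,\dots,y^N\ge0}\ f^0\cdot y^0+\varphi_\alpha(q^*),\qquad q_s^*=f^s\cdot y^s+\sum_{j\in D_s}C_{y^0+y^s}(j,p_j^s).\tag{2.2}$$

We consider six *classes* of instances. The metric is a line metric, an ultrametric, or a general tree metric, and the first-stage costs are uniform (all equal) or arbitrary. Line metrics and ultrametrics are tree metrics. Each of the three types is closed under placing several spaces *far apart*, that is, at distances exceeding all penalties. The *integrality gap* of a class is the supremum of the ratio of the optimum to (2.2), over all $\alpha$ and all its instances with positive LP value.

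**Lemma 2.1** ([2, 13, 19]) *In a tree metric the following hold.*

(i) *A cheapest set meeting given nonempty balls can be found in polynomial time, and its cost equals the fractional optimum. An optimal second stage for given $S$ and $s$ can also be found in polynomial time.*

(ii) *For every rational $y\ge0$ there is a list $S_1,\dots,S_k\subseteq F$, $k\ge2$, such that each $i$ lies in at most $ky_i$ of the sets and*
$$\frac1k\sum_{l=1}^k\min\{R,c(j,S_l)\}\le C_y(j,R)\quad\text{for all $j$ and all $R\ge0$.}$$

*Proof* The incidence matrix of balls and facilities is balanced [13, 19]. Hence the polytope of $[0,1]$-vectors with $y(B)+z_B\ge1$ for all balls $B$ is integral [2]. Moreover,
$$\min\{R,c(j,S)\}=\int_0^R\mathbf 1[S\cap B(j,r)=\emptyset]\,dr.$$
Optimizing over the polytope or a face of it gives (i). For (ii), write the point with coordinates $\min\{y_i,1\}$ and $z_B=(1-y(B))^+$ as a rational convex combination of vertices. □

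**Lemma 2.2** ([9]) *For all integers $Q,k\ge2$ and every $\gamma>0$ there is $\zeta\in(0,1]$ such that it is NP-hard to distinguish the following cases for a $Qk$-uniform hypergraph $(V,E)$, with hyperedges counted with multiplicity.*

*Yes: some $k$-coloring of $V$ has every color at least $Q-1$ times in every hyperedge.*

*No: every set of at least $\gamma|V|$ vertices contains at least $\zeta|E|$ hyperedges.*

We now define the constant that governs both sides of our result. A *configuration* $\Gamma$ consists of a metric on facilities and clients, rational costs $f_i\ge0$ and masses $y_i\ge0$ for the facilities, and penalties $p_j$ for the clients. It has no scenarios. Put
$$d_j(S)=\min\{p_j,c(j,S)\},\qquad \mu(j,R)=\frac1R\int_0^R\min\{1,y(B(j,r))\}\,dr,$$
with $\mu(j,0)=0$. The function $\mu(j,\cdot)$ is nondecreasing, and for $R>0$,
$$C_y(j,R)=R(1-\mu(j,R)),\qquad \mu(j,R)\le\sum_{i}y_i(1-c_{ij}/R)^+.\tag{2.3}$$

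Let $\theta(S)=\max_j\mu(j,d_j(S))$, and call $S$ a *$\theta$-net* if $\theta(S)\le\theta$. The set $F$ is a $0$-net. Let $n(\theta)$ be the least cost of a $\theta$-net, and define
$$K(\Gamma)=\min_{0\le\theta<1}\Big\{n(\theta)+\frac1{1-\theta}\Big\},\qquad \kappa(\mathcal C)=\sup_{\Gamma}\frac{K(\Gamma)}{f\cdot y+1}.\tag{2.4}$$
The supremum ranges over configurations with the metric type and cost type of the class $\mathcal C$.

A set meeting every ball of mass greater than $\theta$ is a $\theta$-net. Lemma 2.1(i) thus gives $n(1/2)\le2f\cdot y$, so
$$\kappa(\mathcal C)\le2.\tag{2.5}$$

## 3 Algorithm and Construction

The algorithm opens a cheapest net for the first-stage LP solution.

**Algorithm 3.1**

**Step 1** Solve (2.2). Form the configuration with costs $f^0$, masses $y^0$, and one client of penalty $p_j^s$ for each pair $(j,s)$ with $j\in D_s$.

**Step 2** Let $\Theta$ consist of $0$ and all values $\mu(j,R)<1$, where $j$ is a client of the configuration and $R\in\{p_j\}\cup\{c_{ij}:i\in F\}$.

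**Step 3** For each $\theta\in\Theta$, compute a cheapest $\theta$-net and an optimal second stage for it in every scenario.

**Step 4** Output the best solution found.

Step 3 takes polynomial time by Lemma 2.1(i). Indeed, a client with $\mu(j,p_j)\le\theta$ imposes no condition. Any other client requires exactly that the net meet $B(j,R)$, where $R$ is the largest distance $c_{ij}$ with $\mu(j,c_{ij})\le\theta$.

The construction goes the other way and turns a configuration into a hard instance. It uses rational demands, with penalties charged per unit. To remove them, multiply all demands and opening costs by a common denominator, and replace each demand by that many coincident clients. This multiplies all objective values by the same number.

**Construction 3.2** The input is a configuration $\Gamma$ and a rational $\delta\in(0,1)$.

**Step 1** Add to $\Gamma$ a client of penalty 1 far from all facilities. This changes no value $\theta(S)$.

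**Step 2** A *test* is a pair $\tau=(j,R)$ with $R=d_j(S)>0$ for some $S\subseteq F$. Let $\mathcal T$ be the set of tests. For a rational $\eta>0$ chosen as in Lemma 4.2 below, put
$$w_\tau=\frac1{C_y(j,R)+\eta R},\qquad \sigma_\tau(S)=w_\tau\min\{R,c(j,S)\}.$$

**Step 3** Take $S_1,\dots,S_k$ from Lemma 2.1(ii). Fix an integer $Q\ge\max\{2,1/\eta\}$ and $\gamma=\delta/|\mathcal T|$. Let $(V,E)$ be an instance of Lemma 2.2, and fix any $\alpha\in[1-\zeta/|\mathcal T|,1)$.

**Step 4** Place copies $\Gamma_v$, $v\in V$, far apart. Each copy of facility $i$ has first-stage cost $f_i/|V|$.

**Step 5** Create one scenario for each test $\tau=(j,R)$ and each hyperedge $A\in E$. For every $v\in A$, it has demand $w_\tau/(Qk)$ with penalty $R$ at the copy of $j$ in $\Gamma_v$. Each second-stage facility costs more than the total penalty of the scenario.

For fixed $\Gamma$ and $\delta$, the construction takes polynomial time and stays in the class of $\Gamma$.

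## 4 Analysis

Lemmas 4.1–4.3 show that $\kappa(\mathcal C)$ is the approximation threshold. Lemmas 4.4–4.7 then evaluate or bound it.

**Lemma 4.1** *If $S$ is a $\theta$-net in Algorithm 3.1, then $q(S,s)\le q_s^*/(1-\theta)$ for every scenario $s$.*

*Proof* Put $y'=y^s/(1-\theta)$. By Lemma 2.1(ii),
$$q(S,s)\le f^s\cdot y'+\sum_{j\in D_s}C_{y'}(j,d_j(S)).$$
Fix $j\in D_s$, and write $m_0(r)=\min\{1,y^0(B(j,r))\}$ and $m_s(r)=y^s(B(j,r))$. Let $R$ be the smaller of $d_j(S)$ and $\inf\{r\ge0:m_s(r)\ge1-\theta\}$. Since $\mu(j,R)\le\theta$, we have $\int_0^Rm_0(r)\,dr\le\theta R$. Therefore
$$(1-\theta)C_{y'}(j,d_j(S))=\int_0^R(1-\theta-m_s)\,dr\le\int_0^R(1-m_0-m_s)\,dr\le C_{y^0+y^s}(j,p_j^s).$$
Summing over $j$ proves the lemma. □

**Lemma 4.2** *If $\eta$ is small enough, every $S\subseteq F$ satisfies*
$$f(S)+\max_\tau\sigma_\tau(S)\ge(1-\delta)K(\Gamma).$$

*Proof* Because of the client added in Step 1, some client $j$ with $d_j(S)>0$ attains $\theta(S)$. By (2.3), the test $\tau=(j,d_j(S))$ has $\sigma_\tau(S)=1/(1-\theta(S)+\eta)$. As $\eta\to0$, the sum $f(S)+\sigma_\tau(S)$ tends to infinity if $\theta(S)=1$, and otherwise to a value at least $K(\Gamma)$. There are finitely many sets $S$. □

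**Lemma 4.3** *The instance of Construction 3.2 has optimum at most $f\cdot y+1$ in the Yes case and at least $(1-\delta)^2K(\Gamma)$ in the No case.*

*Proof* We treat the two cases in turn.

*Case 1 (Yes).* Let $\chi$ be the coloring. For a shift $l$, open $S_{\chi(v)+l}$ in $\Gamma_v$, with indices modulo $k$. The first-stage cost averaged over $l$ is at most $f\cdot y$, so some shift costs at most this much.

Each hyperedge consists of $Q-1$ vertices of every color and $k$ further vertices. Hence a scenario with test $\tau=(j,R)$ costs at most
$$\frac{w_\tau}{Qk}\big((Q-1)k\,C_y(j,R)+kR\big)\le w_\tau\big(C_y(j,R)+R/Q\big)\le1.$$

*Case 2 (No).* Consider a solution that opens $S^v$ in $\Gamma_v$ and has risk term $Z$. We may assume that it opens nothing in the second stage. Scenario $(\tau,A)$ then costs the average of $\sigma_\tau(S^v)$ over $v\in A$.

Let $V_\tau=\{v:\sigma_\tau(S^v)>Z\}$. If $|V_\tau|\ge\gamma|V|$, then at least a fraction $\zeta/|\mathcal T|\ge1-\alpha$ of all scenarios cost more than $Z$. This contradicts (2.1).

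Thus at least $(1-\delta)|V|$ vertices lie in no $V_\tau$. By Lemma 4.2, each of them has $f(S^v)\ge(1-\delta)K(\Gamma)-Z$. The total cost is at least
$$Z+(1-\delta)\big((1-\delta)K(\Gamma)-Z\big)\ge(1-\delta)^2K(\Gamma).\qquad\square$$

**Theorem 4.1** *Let $\mathcal C$ be any of the six classes.*

(i) *For every $\alpha\in[0,1)$, Algorithm 3.1 is a $\kappa(\mathcal C)$-approximation algorithm on $\mathcal C$.*

(ii) *The integrality gap of $\mathcal C$ equals $\kappa(\mathcal C)$.*

(iii) *For every $\varepsilon>0$ there is $\alpha_0<1$ such that, for each fixed $\alpha\in[\alpha_0,1)$, approximating the RSFLPP on $\mathcal C$ within $\kappa(\mathcal C)-\varepsilon$ is NP-hard.*

*Proof* Take a rational $Z>\varphi_\alpha(q^*)$. Every value $\theta(S)<1$ belongs to $\Theta$. By Lemma 4.1 and the monotonicity and homogeneity of $\varphi_\alpha$, the output costs at most
$$\min_{0\le\theta<1}\Big\{n(\theta)+\frac Z{1-\theta}\Big\}\le\kappa(\mathcal C)\,(f^0\cdot y^0+Z).$$
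The inequality is (2.4) applied to the costs $f^0/Z$. Letting $Z$ decrease to $\varphi_\alpha(q^*)$ proves (i) and the upper bound in (ii).

Now choose $\Gamma$ nearly attaining the supremum in (2.4), and choose $\delta$ small. Lemmas 2.2 and 4.3 give (iii).

For the lower bound in (ii), use a single copy of $\Gamma$ with prohibitive second-stage costs. Give each test $\tau=(j,R)$ one scenario, with demand $w_\tau$ and penalty $R$ at $j$, and set $\alpha=1-1/|\mathcal T|$. Then $\varphi_\alpha$ is the maximum, so the optimum is at least $(1-\delta)K(\Gamma)$ by Lemma 4.2. The choice $y^0=y$ has LP value at most $f\cdot y+1$. □

To evaluate $\kappa$, put $a=1/(2\rho)=0.2823\ldots$ and $g(\theta)=1/(1-\theta)$. The definition of $\rho$ gives
$$\frac{g(2a)}{g(a)}=\sqrt e,\qquad\int_a^{2a}g(\theta)\,d\theta=\frac12.\tag{4.1}$$

**Lemma 4.4** *Every class has $\kappa(\mathcal C)\ge\rho$.*

*Proof* A *block* with parameter $m<1$ has four facilities of mass $m/2$, grouped in two pairs. On the line they lie at $0,1,L,L+1$, where $L\ge21$. In the ultrametric version, distances are $1$ within a pair and $L$ between pairs. At each facility there is a client of penalty $L^2$.

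If $S$ omits a facility, the client there shows that $\theta(S)\ge m/2$. If $S$ omits a pair, then $\theta(S)\ge(1-2/L)m$. If it omits the block, then $\theta(S)\ge(1-2/L)\min\{1,2m\}$. So, for $\theta\le0.9$ and up to the factor $1-2/L$ on $m$, a $\theta$-net contains at least
$$2\cdot\mathbf 1[\theta<m/2]+\mathbf 1[\theta<m]+\mathbf 1[\theta<2m]\tag{4.2}$$
facilities of the block.

We mix blocks according to the measure $\nu$ with density $g'(m)$ on $[a,2a]$, and discretize at the end. Let $W=g(2a)-g(a)$ and $G(x)=\nu\{m:m>x\}$. The integral of (4.2) is
$$P(\theta)=2G(2\theta)+G(\theta)+G(\theta/2).$$
Since $mg'(m)=g'(m)-g(m)$, the integral of the block masses is, by (4.1),
$$Y=\int_a^{2a}2m\,g'(m)\,dm=2W-1.$$
Put $K=g(a)+2W=g(2a)+W$. By (4.1), $K/(Y+1)=1+g(a)/(2W)=\rho$. We claim that
$$P(\theta)+g(\theta)-K\ \ge\ \begin{cases}G(2\theta),&0\le\theta\le a,\\ 0,&a\le\theta\le2a,\\ 2(\theta-2a),&2a\le\theta<1.\end{cases}\tag{4.3}$$

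*Case 1.* For $\theta\le a$, the left side is $2G(2\theta)-(g(a)-g(\theta))$. The value $G(2\theta)$ integrates the increasing function $g'$ over an interval of length at least $a-\theta$ to the right of $a$. Hence $G(2\theta)\ge g(a)-g(\theta)$.

*Case 2.* For $a\le\theta\le2a$, we have $P(\theta)=g(2a)-g(\theta)+W$, so the left side is zero.

*Case 3.* For $\theta\ge2a$, the left side is $g(\theta)-g(\theta/2)-W$. It vanishes at $2a>1/2$, and its derivative is at least $g'(\theta)/2\ge2$.

To discretize, cut $[a,2a]$ into short intervals $I$. Choose rationals $m_I$ slightly above $\sup I$, and choose $L$ so large that $(1-2/L)m_I\ge\sup I$. Give all facilities the same small cost $\bar f$. For each $I$ take $\lceil\nu(I)/\bar f\rceil$ blocks with parameter $m_I$, and place all blocks far apart.

Then $n(\theta)\ge P(\theta)$ for $\theta\le0.9$, while $g(\theta)>10>K$ for larger $\theta$. By (4.3), $K(\Gamma)\ge K$. As the discretization is refined, $f\cdot y$ tends to $Y$. □

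For the matching upper bounds, let $\theta$ be uniform on $[a,2a]$, and put $t=\rho\theta$ and $\bar y=\rho y$. Then $t$ is uniform on $[1/2,1]$, and $\mathbb E\,g(\theta)=\rho$ by (4.1). To prove $\kappa(\mathcal C)\le\rho$, it therefore suffices to show that every configuration of the class satisfies
$$\mathbb E\,n(\theta)\le f\cdot\bar y.\tag{4.4}$$

**Lemma 4.5** *Inequality (4.4) holds in ultrametrics with arbitrary costs.*

*Proof* Any two balls are nested or disjoint. Call a ball *heavy* if $\bar y(B)>t$. A ball with $\bar y(B)=m$ is heavy with probability $\pi(m)=\min\{1,(2m-1)^+\}\le m$.

Let $h(U)$ be the expected number of minimal heavy balls contained in $U\subseteq F$. We first show by induction that $h(B)\le\bar y(B)$ for every ball $B$.

If $\bar y(B)\le1$, then $B$ cannot contain two disjoint heavy balls, so $h(B)=\pi(\bar y(B))$.

Suppose $\bar y(B)>1$. Let $B_1,B_2,\dots$ be its maximal proper sub-balls, with $\bar y$-masses $m_1\ge m_2\ge\cdots$, padded with zeros if needed. Then
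$$h(B)=\sum_lh(B_l)+1-\pi(m_1).$$
If $m_1>1$, the induction hypothesis gives the claim. Otherwise $h(B)=1+\sum_{l\ge2}\pi(m_l)$. This equals $1$ if $m_2\le1/2$, and it is at most $2m_2+\sum_{l\ge3}m_l$ if $m_2>1/2$. Both values are at most $\bar y(B)$.

Summing over the maximal balls inside $U$ gives $h(U)\le\bar y(U)$ for every $U$. Now open a cheapest facility in each minimal heavy ball. This set meets every heavy ball, so it is a $\theta$-net. Its expected cost is
$$\int_0^\infty h(\{i:f_i>x\})\,dx\le\int_0^\infty\bar y(\{i:f_i>x\})\,dx=f\cdot\bar y.\qquad\square$$

On a line the balls can cross, so we choose the centers by a potential function instead.

**Lemma 4.6** *Inequality (4.4) holds on a line with uniform costs.*

*Proof* Write $\xi_i$ and $\xi_j$ for the positions of facilities and clients. Fix an interval $(u_0,v_0)$ containing all facilities and all intervals $[\xi_j-p_j,\xi_j+p_j]$.

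For a function $\psi$, let $\bar y(\psi)=\sum_i\bar y_i\psi(\xi_i)$. For $u<x<v$, let $h_{u,x,v}$ be the function that is $0$ outside $(u,v)$, is $1$ at $x$, and is linear on $[u,x]$ and on $[x,v]$. Put $H(u,x,v)=\bar y(h_{u,x,v})$. We call the symmetric function $h_{x-R,x,x+R}$ a *tent*.

*Choosing the centers.* A set $X$ of facility positions cuts $(u_0,v_0)$ into open *cells*. Choose $X$ to minimize
$$\Phi(X)=\sum_{\text{cells }(u,v)}\ \iint_{u<\xi<\xi'<v}\Big(\bar y([\xi,\xi'])-\frac12\Big)\,d\xi\,d\xi'.$$
Cutting a cell $(u,v)$ at $x$ removes the pairs with $\xi<x<\xi'$. It therefore lowers $\Phi$ by
$$\Delta(u,x,v)=(x-u)(v-x)\Big(H(u,x,v)-\frac12\Big).$$
As a function of $x$, this is continuous and tends to $0$ at $u$ and $v$. Between consecutive facility positions it is an affine function minus $(x-u)(v-x)/2$, and hence convex. So its supremum is attained at a facility position or equals $0$.

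No insertion, deletion or move of one point improves $X$. This gives two properties.

(a) For each cell $(u,v)$ and every real $x\in(u,v)$, we have $H(u,x,v)\le1/2$.

(b) Let $b\in X$ separate the cells $(u,b)$ and $(b,v)$, and put $H_b=H(u,b,v)$. Then $H_b\ge1/2$, and $\Delta(u,x,v)\le\Delta(u,b,v)$ for every real $x\in(u,v)$.

*Claim.* In the setting of (b), every tent $\psi$ supported in $[u,v]$ has $\bar y(\psi)\le H_b$.

Let $\psi$ have center $x$ and radius $R$. By symmetry we may assume $x\ge b$. If $x-R\ge b$, then $\bar y(\psi)\le H(b,x,v)\le1/2\le H_b$.

Otherwise put $\ell=b-u$, $r=v-b$ and $d=x-b$, so that $0\le d<R\le r-d$. Define
$$\lambda=\frac{\ell r}{(\ell+d)(r-d)}-1=\frac{d(\ell+d-r)}{(\ell+d)(r-d)},\qquad M=\sum_{i:\,\xi_i\le b}\bar y_i\,h_{u,b,v}(\xi_i).$$
By (a), $H_b-M=\lim_{x'\downarrow b}H(b,x',v)\le1/2$. Hence $0\le H_b-1/2\le M$, and (b) gives
$$H(u,x,v)\le H_b+\lambda(H_b-1/2)\le H_b+\lambda^+M.\tag{4.5}$$

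We have $\psi\le h_{u,x,v}$ everywhere. On $[u,b]$ the function $\psi$ is convex, with $\psi(u)=0$ and $\psi(b)\le1-d/(r-d)$. So $\psi\le(1-d/(r-d))h_{u,b,v}$ there. On the same interval, $h_{u,x,v}=(1-d/(\ell+d))h_{u,b,v}$. Therefore, on $[u,b]$,
$$h_{u,x,v}-\psi\ \ge\ \frac{d(\ell+2d-r)}{(\ell+d)(r-d)}\,h_{u,b,v}\ \ge\ \lambda\,h_{u,b,v}.$$
It follows that $\bar y(\psi)\le H(u,x,v)-\lambda^+M$. Together with (4.5), this proves the claim.

*Rounding.* Number the points of $X$ from left to right, and choose a parity uniformly at random, independently of $t$. Let $S$ contain one facility at each $b\in X$ that has the chosen parity or satisfies $H_b>t$.

A cell of $S$ is either a cell of $X$, or two cells of $X$ joined at a point $b$ with $H_b\le t$. By (a) and the claim, every tent supported in the closure of such a cell has $\bar y(\psi)\le t$. For a client with $d_j(S)>0$, the tent with center $\xi_j$ and radius $d_j(S)$ is of this kind. By (2.3), $S$ is a $\theta$-net.

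A point $b\in X$ is opened with probability $\frac12+\frac12\min\{1,2H_b-1\}\le H_b$. The functions $h_{u,b,v}$ for $b\in X$ sum to at most $1$ everywhere. Hence $\mathbb E|S|\le\sum_bH_b\le\bar y(F)$, which is (4.4) for uniform costs. □

The last two lemmas do not extend to all trees.

**Lemma 4.7** *Tree metrics have $\kappa(\mathcal C)>\rho$, even with uniform costs.*

*Proof* A *spider* with parameter $b\le1/8$ has a center and eight legs. Each leg has an inner facility of mass $b$ at distance $1$ from the center and an outer facility of mass $4b$ at distance $2$. The total mass is $40b$. There is a client of penalty $2$ at the center and a client of penalty $3$ at each outer facility.

Omitting an outer facility, or all inner facilities, forces $\theta(S)\ge4b$. Omitting a whole leg forces $\theta(S)\ge(4b+2\cdot5b)/3=14b/3$. Thus a $\theta$-net has at least $9$ facilities if $\theta<4b$, and at least $8$ if $\theta<14b/3$.

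Take a small $\varepsilon>0$ such that $b=\frac3{14}(2a+4\varepsilon)$ is rational. Then $b<1/8$ and $a<4b<2a$. In the mixture of Lemma 4.4, remove the blocks with parameters in $[m_1,4b]$, where $\nu([m_1,4b])=\varepsilon$. Add spiders of total weight $\varepsilon$. By (4.2), the function $P$ changes by at least
$$5\varepsilon\ \text{ on }[0,2b),\qquad 7\varepsilon\ \text{ on }[2b,2a+4\varepsilon),\qquad -\varepsilon\ \text{ on }[2a+4\varepsilon,1).$$

On the first interval the slack in (4.3) is at least $G(4b)$, which exceeds $2\varepsilon$ for small $\varepsilon$. On the third it is at least $8\varepsilon$. So the new mixture has $P+g\ge K+7\varepsilon$ everywhere.

Its mass is $Y'=Y+(40b-8b)\varepsilon+O(\varepsilon^2)$. Since $\rho a=1/2$,
$$\rho(Y'+1)=K+\tfrac{48}7\varepsilon+O(\varepsilon^2)<K+7\varepsilon$$
for small $\varepsilon$. Discretizing as before, with $\lceil\varepsilon/\bar f\rceil$ spiders, proves the lemma. □

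We can now state the main result.

**Theorem 4.2** *Suppose P ≠ NP. For the RSFLPP, the best polynomial-time approximation ratio valid for all $\alpha\in[0,1)$ is*

(i) *exactly $\rho=1+1/(2\sqrt e-2)$ on ultrametrics, and on lines with uniform first-stage costs;*

(ii) *in $[\rho,2]$ on lines with arbitrary first-stage costs;*

(iii) *in $(\rho,2]$ on trees, with uniform or arbitrary first-stage costs.*

*In each case it equals the integrality gap of (2.2) and is attained by Algorithm 3.1.*

*Proof* Combine Theorem 4.1, inequality (2.5) and Lemmas 4.4–4.7. □

## 5 Discussion

On tree metrics, no polynomial-time method can guarantee, for all risk levels, a better ratio than the LP of Shao and Xu, unless P = NP. The hardness comes from risk aversion. Our instances have no useful second-stage facility, so at $\alpha=0$ they are ordinary penalty problems on a tree and can be solved exactly.

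With non-uniform first-stage costs, the hardness of $\rho-\varepsilon$ on a line also holds without penalties, in the models of [18] (for $\alpha$ close to 1) and [7]. Replace each penalty by a facility at the client's location. Make it prohibitively expensive except in that scenario, where it costs the total penalty of that demand. A scenario uses only one location per copy $\Gamma_v$, so its cost is unchanged. Both bounds of Lemma 4.3 also remain valid with the maximum in place of $\varphi_\alpha$.

We have not determined whether the threshold on a line with arbitrary costs is also $\rho$. Proving (4.4) for such costs would show that it is. The value for trees and the threshold at a prescribed risk level are also open.
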